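# The Price of a Smooth Policy Class in Infinite Horizon Average Reward Linear Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward linear constrained Markov decision processes (CMDPs) in which some optimal policy has bounded bias span. Ghosh et al. (2023) obtain $\tilde{\mathcal O}(\sqrt T)$ regret and violation with only $\mathcal O(d\log T)$ stationary policies, provided that this optimal policy lies in a known smooth class such as soft-max. We determine how far that condition can be removed. First, soft-max is insufficient under any score function of the features. On an instance with $d=\mathcal O(\log T)$ and span at most 1, every learner that uses $K\le T/12$ soft-max policies has regret or violation $\Omega(T/(K\log T))$ with constant probability. Second, in the worst case every smooth class inflates the span by a factor $\Omega(d)$. Third, this factor is tight. We construct a class with $d(d+1)$ parameters that always contains a policy satisfying the optimal policy's Bellman equations, up to an arbitrarily small error, with inflation $\mathcal O(d)$. Given a span bound $H$, this yields a computationally inefficient algorithm with $\tilde{\mathcal O}((1+H)\sqrt{d^5T})$ regret and violation that uses $\mathcal O(d\log T)$ policies. It needs neither the policy class condition nor Slater's condition.

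## 1 Introduction

A controller that runs indefinitely often has to keep a utility above a threshold while it collects reward. Average reward CMDPs model this task, and linear function approximation makes it tractable on large state spaces. When each new policy must be validated before deployment, it also matters how many policies the learner uses.

Without constraints, $\mathcal O(d\log T)$ greedy policies suffice for $\tilde{\mathcal O}(\sqrt T)$ regret (Wei et al., 2021). Greedy policies can be infeasible, so Ghosh et al. (2023) search over log-linear soft-max policies instead. Their Theorem 1 gives $\tilde{\mathcal O}(H\sqrt{d^3T})$ regret and violation when an optimal policy of span at most $H$ belongs to that class. Their Appendix F.6 allows any other Lipschitz class under the same membership condition.

Without this condition, they obtain $\tilde{\mathcal O}(T^{3/4})$ bounds, which Yu et al. (2026a) improve to $\tilde{\mathcal O}(T^{2/3})$ for weakly communicating CMDPs. Yu et al. (2026b) reach $\tilde{\mathcal O}(\sqrt T)$ efficiently in the tabular case. These three results assume Slater's condition, and their algorithms change the decision rule polynomially often. This leads to our question:

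*Is there one smooth policy class that works for every linear CMDP with bounded span, and what does it cost?*

**Contribution.** We prove two lower bounds and give a construction that matches the second.

- Soft-max is not such a class, even with a nonlinear score and a known model. On an instance with $d=\mathcal O(\log T)$, a high-probability $\tilde{\mathcal O}(\sqrt T)$ guarantee requires $\tilde\Omega(\sqrt T)$ soft-max policies (Theorem 1).
- On an infinite state space, every smooth class can be forced to inflate the span by $\Omega(d)$. The same holds for any stationary policy learned from a fixed number of samples (Theorem 2). This is a bound on the span, not on the minimax regret.
- An explicit class, which we call *mean-field soft-max*, attains inflation $\mathcal O(d)$ with arbitrarily small Bellman error (Theorem 3). *Thus the worst-case price of a smooth class is a factor $\Theta(d)$ in the span.*
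- With this class and known span bounds, an inefficient optimistic algorithm has $\tilde{\mathcal O}(\sqrt T)$ regret and violation using $\mathcal O(d\log T)$ policies (Theorem 4). We know of no earlier guarantee with so few policies under bounded span and linearity alone.

Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

A CMDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, and a reward $r$ and utility $g$ with values in $[0,1]$. We write $z=(x,a)$ and let $\diamond$ range over $\{r,g\}$. For a stationary policy $\pi$, put
$$f^\pi(x)=\sum_a\pi(a|x)f(x,a),\qquad Pv(z)=\int v(x')P(dx'|z),\qquad P^\pi f=Pf^\pi .$$

**The Problem.** The goal is to maximize the long-run average reward while the long-run average utility is at least $b$. We use the first two assumptions of Ghosh et al. (2023).

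**Assumption 1.** *There are an optimal stationary policy $\pi^*$, constants $J_r^*$ and $J_g^*\ge b$, and bounded functions $q_\diamond^*$ such that $J_\diamond^*+q_\diamond^*=\diamond+P^{\pi^*}q_\diamond^*$.*

The *spans* are $\mathrm{sp}(v_\diamond^*)=\sup v_\diamond^*-\inf v_\diamond^*$, where $v_\diamond^*=(q_\diamond^*)^{\pi^*}$. After adding a constant, $\|q_\diamond^*\|_\infty\le1+\mathrm{sp}(v_\diamond^*)$.

**Learning Metric.** We measure
$$\mathrm{Regret}(T)=\sum_{t=1}^T(J_r^*-r(z_t)),\qquad \mathrm{Violation}(T)=\sum_{t=1}^T(b-g(z_t)).$$
A learner *uses $K$ policies* if, on every trajectory, it splits time into at most $K$ intervals and follows one stationary policy on each. It may choose both the policies and the switching times adaptively.

**Linear Function Approximation.**

**Assumption 2.** *For a known bounded map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, we have $P(\cdot|z)=\phi(z)^\top\mu(\cdot)$ and $\diamond(z)=\phi(z)^\top\theta_\diamond$, where $\mu$ is a vector of finite signed measures.*

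A function is *linear* if it equals $\phi^\top w$ for some $w$. Constants, $q_\diamond^*$, and $Pv$ for bounded $v$ are all linear. By John's theorem, after discarding redundant coordinates and changing basis, we may assume
$$\|\phi(z)\|\le1,\qquad \|w\|\le\sqrt d\,\|\phi^\top w\|_\infty\quad\text{for all }z,w. \tag{1}$$

**Definition 1.** *A policy is **soft-max** if $\pi(a|x)\propto\exp F(\phi(x,a))$ for some $F:\mathbb R^d\to\mathbb R$. A class of stationary policies is **smooth** if it has a finite cover at every positive scale in the metric $\sup_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$.*

Linear scores $F$ give the policies of Ghosh et al. (2023). Every Lipschitz class with bounded finite-dimensional parameters is smooth.

**Definition 2.** *A stationary policy is **$(\epsilon,R)$-stable** if, from every initial state and for every $n$, both $\mathbb E\,\mathrm{Regret}(n)$ and $\mathbb E\,\mathrm{Violation}(n)$ are at most $R+\epsilon n$.*

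By telescoping, a policy that satisfies Assumption 1 with spans at most $R$ is $(0,R)$-stable. A lower bound on $R$ is therefore also a lower bound on the span.

## 3 Lower Bounds

### 3.1 Soft-max Policies

**Theorem 1.** *Let $1\le K\le T/12$ and $n=\lceil\log_2T\rceil+3$. There is a communicating CMDP with two actions that satisfies Assumptions 1 and 2, with $d=2n+1$ and both spans at most $1$, such that the following holds. Every learner that uses $K$ soft-max policies, even one that knows the CMDP, has*
$$\max\{\mathrm{Regret}(T),\mathrm{Violation}(T)\}\ge\frac{T}{72nK}$$
*with probability at least $1/15$.*

Hence any algorithm that uses $\mathcal O(d\log T)$ soft-max policies can suffer $\Omega(T/\log^3T)$. Raising the parameter bound, adding a bonus to the score, or using a neural network as the score does not help. This is consistent with Ghosh et al. (2023), because the optimal policy of small span is not soft-max here.

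*Analysis.* Balancing reward against utility requires travelling around a ring against a drift. At each site, the policy must prefer the edge ahead to the edge behind. A score cannot increase all the way around a ring, so each soft-max policy gets trapped. The proof is in Appendix B.

### 3.2 Arbitrary Smooth Classes

**Theorem 2.** *Let $d\ge7$ be odd and $H\ge1$. There are CMDPs $\mathcal M_1,\mathcal M_2,\dots$ with a common infinite state space, two actions and a common $d$-dimensional feature map. Each satisfies Assumptions 1 and 2 with both spans at most $H$, and the following hold.*

*(a) For every smooth class $\Pi$ and all sufficiently large $j$, no policy in $\Pi$ is $\big(\frac1{16d},\frac{dH}{2200}\big)$-stable in $\mathcal M_j$.*

*(b) Suppose a learner interacts for a fixed number of steps and then outputs a stationary policy. The probability that its output is $\big(\frac1{16d},\frac{dH}{2200}\big)$-stable in $\mathcal M_j$ tends to zero as $j\to\infty$.*

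Thus, whichever class is substituted into Theorem 1 of Ghosh et al. (2023), the span in their bound can be $\Omega(d)$ times the span in Assumption 1. The hard part of these instances is transient, which Assumption 1 permits.

*Analysis.* Reward and utility lie at opposite ends of a path. The optimal policy sweeps back and forth, reading its direction from a bit of the state that the features ignore. A stationary policy that cannot locate this bit can only diffuse. The proof is in Appendix C.

## 4 A Policy Class That Matches the Lower Bound

### 4.1 Our Approach

Theorem 1 suggests letting the score of an action depend on the other actions available at the same state. We introduce this dependence through the policy's mean feature.

**Definition 3.** *For a symmetric matrix $A$ and a positive semidefinite matrix $B$, let $\pi_{A,B}(\cdot|x)$ be the distribution $p$ that maximizes*
$$\sum_ap_a\,\phi(x,a)^\top A\,\phi(x,a)-\frac12\Big\|\sum_ap_a\phi(x,a)\Big\|_B^2-\sum_ap_a\log p_a .$$
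*The **mean-field soft-max** class is $\Pi_L=\{\pi_{A,B}:\|A\|_F\le L,\ \|B\|_F\le L\}$.*

The objective is strictly concave. Its maximizer $\pi=\pi_{A,B}$ satisfies
$$\pi(a|x)\propto\exp\big(\phi(x,a)^\top A\,\phi(x,a)-\phi(x,a)^\top B\,\phi^\pi(x)\big). \tag{2}$$

**Lemma 1.** *For every $x$, $\|\pi_{A,B}(\cdot|x)-\pi_{A',B'}(\cdot|x)\|_1\le\|A-A'\|_F+\|B-B'\|_F$. In particular, $\Pi_L$ is smooth.*

**Theorem 3.** *Let Assumption 2 hold, let $\epsilon\in(0,1)$, and put $L(\epsilon)=80d\,(3003d/\epsilon)^4\log|\mathcal A|$. For every stationary policy $\pi^*$ there is a policy $\pi\in\Pi_{L(\epsilon)}$ with the following property. For every linear $q^*$ there is a linear $q$ with*
$$\|q\|_\infty\le1500\,d\,\|q^*\|_\infty,\qquad\big\|(q-P^\pi q)-(q^*-P^{\pi^*}q^*)\big\|_\infty\le\epsilon\|q^*\|_\infty. \tag{3}$$

Under Assumption 1 we have $q_\diamond^*-P^{\pi^*}q_\diamond^*=\diamond-J_\diamond^*$. If both spans are at most $H$, telescoping (3) shows that $\pi$ is $\big(\epsilon(1+H),\,3000d(1+H)\big)$-stable. This matches Theorem 2 up to an absolute constant.

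*Analysis.* Matching the mean feature of $\pi^*$ would preserve the gains but not the span. We instead match second moments and impose a calibration inequality (Lemma 3). These conditions bound the excess reward of any set by the probability of crossing its boundary (Lemma 4). It follows that the bias of $\pi$ crosses its levels in short steps. A kernel of rank $d$ has room for only $\mathcal O(d)$ well-separated levels of this kind (Lemma 5). The proof is in Appendix D.

**Remark 1.** One policy serves all $q^*$, so Theorem 3 covers any number of constraints. In this generality, metric entropy of order $d^2$ is necessary.

To see this, take states $(i,j)\in[k]^2$, actions $\pm1$ and $\phi=(e_i,ae_j)/\sqrt2$. Let $i$ stay fixed while $j$ is redrawn uniformly. Take a deterministic $\pi^*$ and $q^*=a\mathbf 1\{j=j_0\}$, and average (3) under $\pi$ with $i$ fixed. The mean actions of $\pi$ and $\pi^*$ at $(i,j_0)$ then differ by at most $k\epsilon$. For $\epsilon\le1/(2k)$, the class must therefore contain $2^{k^2}=2^{d^2/4}$ policies at pairwise distance at least 1.

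### 4.2 Algorithm

We run the optimistic scheme of Wei et al. (2021) and Ghosh et al. (2023) over the new class. Given bounds $H_\diamond\ge\mathrm{sp}(v_\diamond^*)$, set
$$R_\diamond=1500d(1+H_\diamond),\qquad \iota=\log\frac{dT\log(3|\mathcal A|)}{\delta},\qquad \beta_\diamond=CR_\diamond d\sqrt\iota,$$
where $C$ is a large absolute constant. Write $\phi_t=\phi(z_t)$ and $\Lambda_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$.

**Algorithm 1.** For $t=1,\dots,T$:

1. If $t=1$, or $\det\Lambda_t$ has at least doubled since the last update, compute a new policy. Maximize $J_r$ over $J_r\in[0,1]$, $J_g\in[b,1]$, $\pi\in\Pi_{L(1/T)}$ and linear $q_\diamond$ with $\|q_\diamond\|_\infty\le R_\diamond$, subject to
$$\Big\|\sum_{\tau<t}\phi_\tau\big(\diamond(z_\tau)-J_\diamond+q_\diamond^\pi(x_{\tau+1})-q_\diamond(z_\tau)\big)\Big\|_{\Lambda_t^{-1}}\le\beta_\diamond,\qquad\diamond=r,g. \tag{4}$$
If the problem is infeasible, take any policy.
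2. Draw $a_t$ from the most recently computed policy.

### 4.3 Main Results

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $T\ge2$ and $\delta\in(0,1)$. Algorithm 1 uses at most $1+d\log_2(1+T)$ policies. With probability at least $1-\delta$, for all $t\le T$,*
$$\mathrm{Regret}(t)\le\mathcal O\big((1+H_r)\sqrt{d^5T}\,\iota\big),\qquad\mathrm{Violation}(t)\le\mathcal O\big((1+H_g)\sqrt{d^5T}\,\iota\big).$$

This is the bound of Ghosh et al. (2023) with each span replaced by $d(1+H_\diamond)$ and the policy class condition removed. On the instance of Theorem 1, it gives $\tilde{\mathcal O}(\sqrt T)$ with $\mathcal O(\log^2T)$ policies, where soft-max needs $\tilde\Omega(\sqrt T)$ policies. The proof is in Appendix E.

## 5 Conclusion and Future Work

For learners that use logarithmically many policies, the condition that a small-span optimal policy is soft-max cannot simply be dropped. It can be dropped after a change of policy class, at a worst-case cost of $\Theta(d)$ in the span. We do not know the optimal dependence of the *regret* on $d$ for such learners. It is also open whether fewer than $d^2$ parameters suffice for a single constraint, and whether the guarantee of Theorem 4 can be attained in polynomial time.

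## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- E. Altman. *Constrained Markov Decision Processes*. 1999.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. GAFA, 1992.
- M. Calvo-Fullana, S. Paternain, L. Chamon, A. Ribeiro. State augmented constrained reinforcement learning. arXiv:2102.11941, 2021.
- F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.
- L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. ICML, 2022.
- P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. Ann. Appl. Probab., 2000.
- A. Ghosh, X. Zhou, N. Shroff. Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. ICLR, 2023.
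- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2021.
- Y. Wu, D. Zhou, Q. Gu. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2022.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- K. Yu, B. Baek, D. Lee. Learning weakly communicating average-reward CMDPs: strong duality and improved regret. arXiv:2605.11586, 2026a.
- K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026b.
- B. Ziebart, A. Maas, J. A. Bagnell, A. Dey. Maximum entropy inverse reinforcement learning. AAAI, 2008.

---

**Organization of Appendix.** Appendix A covers related work. Appendices B to E prove Theorems 1 to 4, in order.

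## A Related Work

Chen et al. (2022) obtain $\tilde{\mathcal O}(\sqrt T)$ bounds for tabular CMDPs with known spans. The lower bound of Wu et al. (2022) for linear MDPs has order $\sqrt T$ and comes from estimation error, whereas Theorem 1 holds with a known model. Calvo-Fullana et al. (2021) show that maximizing a fixed weighted reward need not produce a feasible policy. Our obstruction is different: a soft-max policy can have the right gains and still mix too slowly.

Several of our tools are borrowed.

- The sweep in Theorem 2 is the lifted walk of Diaconis et al. (2000) and Chen et al. (1999). Inequality (6) is the Markov type inequality of Ball (1992).
- Matching occupancy measures or feature moments is classical (Altman, 1999; Ziebart et al., 2008). The fixed-point argument in Lemma 3 follows the idea of defensive forecasting (Vovk et al., 2005).
- Inequality (7) uses a barycentric spanner (Awerbuch and Kleinberg, 2008) and is a form of coverability (Xie et al., 2023). Identity (11) is the discrete Tanaka formula.
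- Given Theorem 3, the regret analysis follows Wei et al. (2021) and Ghosh et al. (2023).

## B Proof of the Result of Section 3.1

Both lower bounds use the following fact.

**Lemma 2.** *Let a chain $P_0$ on a cycle move from $i$ to $i+1$ with probability $1/t_i$ and otherwise stay at $i$. Suppose that $\sum_it_iu_i=0$ and $\sum_it_i(u_i)_+\le M$. For $\eta\in(0,1]$, the solution of $v=u+(1-\eta)P_0v$ satisfies $\|v\|_\infty\le M$.*

*Proof.* Define $v_0$ by $v_0(i)-v_0(i+1)=t_iu_i$. Then $u=v_0-P_0v_0$ and $\mathrm{sp}(v_0)\le M$. The claim follows from $v=\sum_{m\ge1}\eta(1-\eta)^{m-1}(v_0-P_0^mv_0)$. ∎

**The instance.** The states are the sites $i\in\mathbb Z_{2n}$ and an idle state. Edge $k$ joins sites $k$ and $k+1$. At site $i$, the two actions select edge $i$ or edge $i-1$, and selecting edge $k$ has feature $e_k$. Both actions at the idle state have the remaining unit vector as their feature.

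At each step, an independent coin shows heads with probability $1/T$.

- On heads, a site moves to the idle state, and the idle state moves to $0$ or $n$ with equal probability.
- On tails, the idle state stays idle. Edge $k\in\{n-1,2n-1\}$ leads to $k+1$. Any other edge $k$ leads to $k+1$ with probability $1/3$ and to $k$ otherwise.

Put $u=1$ on edges $-1,0,\dots,n-2$, $u=-1$ on the other edges, and $u=0$ when idle. On tails, the sign of $u$ records which of the arcs $\{0,\dots,n-1\}$ and $\{n,\dots,2n-1\}$ contains the next site. Set
$$r=\frac12-\frac u{6n},\qquad g=\frac12+\frac u{6n},\qquad b=\frac12 .$$
Assumption 2 holds because everything is a function of the one-hot feature.

Let $\pi^*$ select edge $i$ at site $i$. Its chain is irreducible. Apply Lemma 2 to its moves on tails, with $\eta=1/T$ and $M=3n$, and extend $v$ by zero at the idle state. Since $v(n)=-v(0)$, this $v$ solves the Bellman equation for $u$ with gain zero at every state. Thus $\pi^*$ has both gains $1/2$ and both spans at most 1. It is optimal because $r+g=1$. With $S_t=\sum_{\tau\le t}u(z_\tau)$, we have
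$$\max\{\mathrm{Regret}(T),\mathrm{Violation}(T)\}=|S_T|/(6n).$$

**Every soft-max policy is trapped.** Consider first the run in which all coins show tails. Fix a soft-max policy and put $W_k=\exp F(e_k)$. Let $p_i^+$ and $p_i^-$ be its probabilities of moving from $i$ to $i+1$ and to $i-1$. Then $p_0^-=0$, and
$$p_0^+\le\frac{W_0}{3W_{-1}},\qquad \frac{p_i^+}{p_i^-}=\frac{W_i}{2W_{i-1}}\quad(1\le i\le n-2),\qquad\frac{p_{n-1}^+}{p_{n-1}^-}=\frac{3W_{n-1}}{2W_{n-2}} .$$
By the gambler's ruin formula, the probability of reaching $n$ from $0$ before the next visit to $0$ is
$$\frac{p_0^+}{\sum_{k=0}^{n-1}\prod_{i=1}^kp_i^-/p_i^+}\le p_0^+\prod_{i=1}^{n-1}\frac{p_i^+}{p_i^-}\le2^{1-n}\frac{W_{n-1}}{W_{-1}} .$$
By symmetry, the corresponding probability from $n$ is at most $2^{1-n}W_{-1}/W_{n-1}$. One of the two is at most $2^{1-n}\le1/(4T)$. Call its starting site *blocked* for this policy.

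Take a union bound over starting times. With probability at least $3/4$, the learner never crosses a whole arc under a single policy from a site blocked for that policy. Three changes of arc under one policy would include whole crossings of both arcs. On this event, therefore, each policy changes arc at most twice, and the signs $u(z_t)$ form at most $2K+1\le3K$ constant runs.

Within a run, $S_t$ is a strictly monotone sequence of integers. Hence at most $3K(T/(6K)+1)\le3T/4$ times $t\le T$ have $|S_t|<T/(12K)$.

**Restoring the coins.** For each $t\le T$, the probability that only the $t$-th coin shows heads is at least $1/(eT)$. In that case, the final sum equals $S_t$ of the all-tails run. These events are disjoint and independent of that run. Therefore
$$\Pr\Big(|S_T|\ge\frac T{12K}\Big)\ge\frac34\cdot\frac T4\cdot\frac1{eT}>\frac1{15}.\qquad∎$$

## C Proof of the Result of Section 3.2

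**The instances.** Write $d=2n+3$, and put
$$h=\min\Big\{1,\frac H{2n}\Big\},\qquad p=\min\Big\{1,\frac{2n}H\Big\},\qquad b=\frac{hn}{4n-2}.$$
Then $hn/p=H/2$, $b\ge h/4$ and $h\ge1/d$.

The states are an absorbing sink and the pairs $(i,\omega)$, with a site $i\in\{0,\dots,n\}$ and a label $\omega\in\{\pm1\}^{\mathbb N}$. The initial state is a fixed state at site $0$. The actions are $\pm1$. The feature is the one-hot encoding of $(i,a)$, with one more coordinate for the sink. We set $r=h\mathbf 1\{i=0\}$ and $g=h\mathbf 1\{i=n\}$, and $r=g=b$ at the sink.

The *direction* $s$ is $+1$ at site $0$, $-1$ at site $n$, and the chosen action elsewhere. In $\mathcal M_j$, each step leads to the sink with probability $1/j$. Otherwise:

- the site moves by $s$ with probability $p$ if it is interior, or $p/n$ if it is an endpoint, and stays put with the remaining probability;
- the new label is uniform conditioned on $\omega_j=s$.

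Assumption 2 holds, and every policy has both gains equal to $b$.

The policy $a=\omega_j$ travels around a cycle of $2n$ stages. One lap has mean length $(4n-2)/p$ and collects on average $hn/p=H/2$ of both $r$ and $g$. Apply Lemma 2 with $u=\diamond-b$, $M=H/2$ and $\eta=1/j$, and extend $v$ by zero at the sink. This gives Assumption 1 with both spans at most $H$.

**Stable policies must read $\omega_j$.** Put $R=dH/2200$, and let "stable" mean $(1/(16d),R)$-stable. For uniform $\omega$, define
$$c_j(\pi)=\max_i\big|\mathbb E[\pi(+1|i,\omega)\,\omega_j]\big| .$$
We claim that, for some $\gamma>0$ and all large $j$, every stable policy in $\mathcal M_j$ has $c_j(\pi)\ge\gamma$.

Suppose not. Then there are stable policies $\pi_j$ with $c_j(\pi_j)\to0$ along a sequence $j\to\infty$. Given the site $i$ and the previous direction $s$, the probability of action $+1$ is
$$\mathbb E[\pi_j(+1|i,\omega)]+s\,\mathbb E[\pi_j(+1|i,\omega)\,\omega_j].$$
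Along a further subsequence, the site process started at $0$ therefore converges on every finite horizon to a birth-and-death chain $(X_t)_{t\ge0}$. This chain moves with probability at most $p$ per step. Stability passes to the limit, and $b-1/(16d)\ge3h/16$. Hence
$$h\sum_{t=0}^{m-1}\Pr\nolimits_0(X_t=i)\ge\frac{3hm}{16}-R\qquad\text{for all }m\text{ and }i\in\{0,n\}. \tag{5}$$

The Cesàro limit $\nu$ of the laws of $X_t$ is stationary, and (5) gives $\nu(0)\ge3/16$. A stationary birth-and-death chain is reversible. The spectral theorem and the inequality $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ yield
$$\nu(0)\Pr\nolimits_0(X_t=n)\,n^2\le\mathbb E_\nu(X_t-X_0)^2\le t\,\mathbb E_\nu(X_1-X_0)^2\le tp. \tag{6}$$
Insert (6) into (5) with $i=n$ and $m=\lceil n^2/(32p)\rceil$. Since $d\le3.5n$,
$$R\ge hm\Big(\frac3{16}-\frac{8p(m-1)}{3n^2}\Big)\ge\frac{5hm}{48}\ge\frac{5nH}{3072}>\frac{dH}{2200}.$$
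This contradiction proves the claim.

**Part (a).** The functions $\omega_j$ are orthonormal, so Bessel's inequality gives $c_j(\pi)\to0$ for each fixed $\pi$. Using finite covers, the convergence is uniform over a smooth class. The claim then gives (a).

**Part (b).** Let the learner take $N$ steps and output $\hat\pi$. Let $Q$ be the law of the experiment with no transitions to the sink and with unconditioned uniform labels. On the event that the sink is avoided, the law under $\mathcal M_j$ has density at most $2^N$ with respect to $Q$. Thus
$$\Pr\nolimits_{\mathcal M_j}(c_j(\hat\pi)\ge\gamma)\le N/j+2^NQ(c_j(\hat\pi)\ge\gamma).$$
The right side tends to zero by Bessel's inequality and dominated convergence. ∎

## D Proof of the Results of Section 4.1

### D.1 Proof of Lemma 1

Fix $x$. Let $p,p'$ be the two action distributions and $\bar\phi,\bar\phi'$ their mean features. By Pinsker's inequality and (2),
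$$\|p-p'\|_1^2\le\sum_a(p_a-p'_a)\log\frac{p_a}{p'_a}=\sum_a(p_a-p'_a)\phi_a^\top(A-A')\phi_a-\|\bar\phi-\bar\phi'\|_B^2-(\bar\phi-\bar\phi')^\top(B-B')\bar\phi' .$$
The right side is at most $\|p-p'\|_1(\|A-A'\|_F+\|B-B'\|_F)$. ∎

### D.2 Choosing the Policy

**Notations for this Section.** Put $\eta=\epsilon/(3003d)$ and $\kappa=\eta^4/80$, so that $L(\epsilon)=d\log|\mathcal A|/\kappa$.

Choose $z_1,\dots,z_d$ whose features have absolute determinant at least half the supremum. By Cramer's rule, every $\phi(z)$ is a combination of these features with coefficients in $[-2,2]$. Define
$$\rho=\frac1d\sum_iP(\cdot|z_i),\qquad\tilde P=(1-\eta)P+\eta\rho .$$
Then $\tilde Pv$ is linear for every bounded $v$, and
$$\tilde P(\cdot|z)\le2d\,\rho\qquad\text{for all }z. \tag{7}$$
Let $\nu$ be the stationary state distribution of $\pi^*$ under $\tilde P$. It exists because of the restarts from $\rho$, and $\nu\ge\eta\rho$.

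Draw $X\sim\nu$ and an action at $X$, forming a pair $Z$. Then draw $X'\sim\tilde P(\cdot|Z)$ and an action at $X'$, forming $Z'$. We write $\mathbb E_*$ when both actions follow $\pi^*$. We write $\mathbb E$ and $\Pr$ when both follow $\pi$.

**Lemma 3.** *There is $\pi\in\Pi_{L(\epsilon)}$ such that, for all linear $f,h$ bounded by $1$ in absolute value,*
$$\big|\mathbb E[f(Z)h(Z)]-\mathbb E_*[f(Z)h(Z)]\big|\le\kappa,\qquad\mathbb E_\nu\big[(f^\pi-f^{\pi^*})f^\pi\big]\le\kappa. \tag{8}$$

*Proof.* For $\pi=\pi_{A,B}$, put $M=\mathbb E_*[\phi(Z)\phi(Z)^\top]-\mathbb E[\phi(Z)\phi(Z)^\top]$. Let $N$ be the symmetric part of $\mathbb E_\nu[(\phi^\pi-\phi^{\pi^*})(\phi^\pi)^\top]$, and let $N_+$ be its positive semidefinite part.

Set $\lambda=d^2\log|\mathcal A|/\kappa^2$. By Lemma 1, the map $(A,B)\mapsto\lambda(M,N_+)$ is continuous. It sends the compact convex set of parameters with $\|A\|_F,\|B\|_F\le2\lambda$ into itself. Brouwer's theorem gives a fixed point.

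At each state,
$$\sum_a\big(\pi^*(a|x)-\pi(a|x)\big)\log\pi(a|x)\le-\sum_a\pi(a|x)\log\pi(a|x)\le\log|\mathcal A| .$$
Substitute (2) and average over $\nu$. At the fixed point, this gives
$$\lambda\big(\|M\|_F^2+\|N_+\|_F^2\big)=\langle A,M\rangle+\langle B,N\rangle\le\log|\mathcal A| .$$
So $\|M\|_F,\|N_+\|_F\le\kappa/d$, and (8) follows from (1). Also $\|A\|_F,\|B\|_F\le\lambda\kappa/d=L(\epsilon)$. ∎

Fix this $\pi$, which does not depend on $q^*$. For any bounded function $G$ on $\mathcal S\times\mathcal A$, the function $\tilde P^\pi G$ is linear. Its mean is $\mathbb EG(Z')$ under $\mathbb E$, and $\mathbb E_\nu G^\pi=\mathbb EG(Z)$ under $\mathbb E_*$. Taking $h=1$ in (8) gives approximate stationarity:
$$|\mathbb EG(Z')-\mathbb EG(Z)|\le\kappa\|G\|_\infty. \tag{9}$$

### D.3 A Bound for Every Cut

By scaling, assume $\|q^*\|_\infty=1$. Put $c=q^*-\tilde P^{\pi^*}q^*$. This function is linear, $\|c\|_\infty\le2$, and $\mathbb E_*c(Z)=0$.

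**Lemma 4.** *For measurable $U\subseteq\mathcal S\times\mathcal A$, let $\chi=\Pr(\mathbf 1_U(Z)\ne\mathbf 1_U(Z'))$. Then $|\mathbb E[\mathbf 1_U(Z)c(Z)]|\le11(\chi+\kappa)$.*

*Proof.* The function $f=\tilde P^\pi\mathbf 1_U$ is linear with values in $[0,1]$, and $\mathbb E|f(Z)-\mathbf 1_U(Z)|=\chi$.

For $s,t\in[0,1]$, let $\Delta(s,t)=s(1-t)+t(1-s)$. This is affine and 1-Lipschitz in each argument. It satisfies $|s-t|\le\Delta(s,t)$ and $\Delta(t,t)\le2\Delta(s,t)$. Comparing $f$ with $\mathbf 1_U$ and using (9),
$$D:=\mathbb E\Delta(f(Z),f^\pi(X'))=\mathbb E\Delta(f(Z),f(Z'))\le3\chi+\kappa .$$

We transfer this bound to $\pi^*$ in two steps. First, the conditional mean of $\Delta(f(Z),f^\pi(X'))$ given $Z$ is $f(1-h)+h(1-f)$, where $h=\tilde Pf^\pi$ is linear with values in $[0,1]$. By the first part of (8),
$$\mathbb E_*\Delta(f(Z),f^\pi(X'))\le D+2\kappa .$$
Second, we have the identity
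$$\Delta(f^\pi,f^{\pi^*})=\Delta(f^\pi,f^\pi)+(f^{\pi^*}-f^\pi)+2(f^\pi-f^{\pi^*})f^\pi .$$
Using both parts of (8), and then (9),
$$\mathbb E_*\Delta(f^\pi(X'),f(Z'))=\mathbb E_\nu\Delta(f^\pi,f^{\pi^*})\le\mathbb E_\nu\Delta(f^\pi,f^\pi)+3\kappa\le2D+4\kappa .$$
The triangle inequality now gives $\mathbb E_*|f(Z')-f(Z)|\le3D+6\kappa\le9(\chi+\kappa)$.

Under $\mathbb E_*$, the pairs $Z$ and $Z'$ have the same law. Therefore
$$\mathbb E_*[f(Z)c(Z)]=\mathbb E_*\big[f(Z)(q^*(Z)-q^*(Z'))\big]=\mathbb E_*\big[(f(Z')-f(Z))q^*(Z')\big],$$
which has absolute value at most $9(\chi+\kappa)$. Replacing $\mathbb E_*$ by $\mathbb E$ on the left costs $2\kappa$. Replacing $f$ by $\mathbf 1_U$ then costs $2\chi$. ∎

### D.4 Counting Levels

Let $q_0$ be the bounded solution of $q_0=c+(1-\eta)P^\pi q_0$. It is linear, and $\|q_0\|_\infty\le2/\eta$. With the constant $j=\eta\,\mathbb E_\rho q_0^\pi$,
$$q_0-\tilde P^\pi q_0=c-j. \tag{10}$$
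Averaging (10) and using (8) and (9) gives $|j|\le4\kappa/\eta\le\eta$. Write $Y=q_0(Z)$, $Y'=q_0(Z')$ and $\theta=\eta^2/4$.

**Lemma 5.** *There is a number $m$ with $|m|\le2/\eta$ and $\Pr(|Y-m|>1464d)\le2\theta$.*

*Proof.* Call a level $\ell$ *central* if $\Pr(Y>\ell)\ge\theta$ and $\Pr(Y\le\ell)\ge\theta$. Fix a central level and let $U=\{q_0>\ell\}$. Let $\mathcal C$ be the event that exactly one of $Z,Z'$ lies in $U$, and let $\chi=\Pr(\mathcal C)$. Restarts alone give $\chi\ge\eta\theta=20\kappa/\eta$.

*Step 1: crossings land near $\ell$.* Pointwise,
$$|Y'-\ell|\mathbf 1_{\mathcal C}=(Y'-\ell)_+-(Y-\ell)_++\mathbf 1_U(Z)(Y-Y'). \tag{11}$$
Take expectations and apply (9), (10) and Lemma 4:
$$\mathbb E\big[|Y'-\ell|\mathbf 1_{\mathcal C}\big]\le\frac{4\kappa}\eta+11(\chi+\kappa)+\frac{4\kappa}\eta\le12\chi. \tag{12}$$

*Step 2: there is mass just above $\ell$.* By (9), the upward and downward crossing probabilities differ by at most $\kappa\le\chi/20$. The upward one is therefore at least $0.475\chi$. By (12), crossings with $|Y'-\ell|>60$ have probability at most $0.2\chi$. Using (9) once more, the event $I=\{\ell<Y\le\ell+60\}$ has
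$$\Pr(I)\ge0.475\chi-0.2\chi-\kappa\ge\chi/5 .$$

*Step 3: this mass stays near $\ell$.* From (12) we get $\mathbb E[(\ell-Y')_+\mid I]\le60$. From (10) we get $\mathbb E[Y'-\ell\mid I]\le63$. Hence $\mathbb E[\,|Y'-\ell|\mid I]\le183$, and $\Pr(|Y'-\ell|<366\mid I)\ge1/2$. By (7), the set $\{|q_0-\ell|<366\}$ has measure at least $1/(4d)$ under $\rho\otimes\pi$.

Consequently, there cannot be $4d+1$ central levels at pairwise distance at least $732$. Put
$$\ell_-=\inf\{\ell:\Pr(Y\le\ell)\ge\theta\},\qquad\ell_+=\sup\{\ell:\Pr(Y>\ell)\ge\theta\}.$$
All levels in $(\ell_-,\ell_+)$ are central, so $\ell_+-\ell_-\le2928d$. Both $\Pr(Y<\ell_-)$ and $\Pr(Y>\ell_+)$ are at most $\theta$. Take $m=(\ell_-+\ell_+)/2$. ∎

### D.5 Proof of Theorem 3

Put $q=q_0-m$. This function is linear, $\|q\|_\infty\le4/\eta$, and (10) gives $q=c-j+\tilde P^\pi q$. By (7) and $\nu\ge\eta\rho$, we have $\tilde P(\cdot|z)\le(2d/\eta)\nu$ for every $z$. Lemma 5 therefore gives
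$$|q(z)|\le3+1464d+\frac{2d}\eta\cdot2\theta\cdot\frac4\eta\le1500d .$$
Finally, $q-\tilde P^\pi q=q^*-\tilde P^{\pi^*}q^*-j$. Replacing $\tilde P$ by $P$ on both sides and dropping $j$ creates an error of at most $3000d\eta+2\eta+\eta\le\epsilon$. ∎

## E Proof of the Result of Section 4.3

The number of policies follows from $\det\Lambda_t\le(1+T)^d$. We use three facts from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 11 and 12). Write $N_t(v)=\sum_{\tau<t}\phi_\tau\big(v(x_{\tau+1})-Pv(z_\tau)\big)$.

- **(F1)** For a fixed $v$ with $\|v\|_\infty\le1$, with probability at least $1-\delta'$, all $t\le T$ satisfy $\|N_t(v)\|_{\Lambda_t^{-1}}^2\le d\log(1+T)+2\log(1/\delta')$.
- **(F2)** $\sum_{t\le T}\|\phi_t\|_{\Lambda_t^{-1}}^2\le2d\log(1+T)$.
- **(F3)** If $s\le t$ and $\det\Lambda_t\le2\det\Lambda_s$, then $\|y\|_{\Lambda_s^{-1}}\le\sqrt2\,\|y\|_{\Lambda_t^{-1}}$ for all $y$.

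We also use the following elementary bound, valid for all scalars $y_\tau$:
$$\Big\|\sum_{\tau<t}\phi_\tau y_\tau\Big\|_{\Lambda_t^{-1}}^2\le\sum_{\tau<t}y_\tau^2. \tag{13}$$

**Concentration.** Let $\mathcal V$ consist of the functions $q^\pi$ with $\pi\in\Pi_{L(1/T)}$, $q$ linear and $\|q\|_\infty\le1$. By Lemma 1 and (1), $\mathcal V$ has a $1/T$-cover in the supremum norm of log-size $\mathcal O(d^2\iota)$. Apply (F1) on the cover and (13) to the discretization error. With probability at least $1-\delta/2$,
$$\|N_t(v)\|_{\Lambda_t^{-1}}\le C_0d\sqrt\iota\qquad\text{for all }t\le T,\ v\in\mathcal V,$$
where $C_0$ is an absolute constant. We work on this event and take $C=C_0+3$.

For a candidate solution, the residual $e_\diamond=\diamond-J_\diamond+P^\pi q_\diamond-q_\diamond$ is linear, say $e_\diamond=\phi^\top u_\diamond$. The vector inside the norm in (4) equals
$$\sum_{\tau<t}\phi_\tau e_\diamond(z_\tau)+N_t(q_\diamond^\pi)=(\Lambda_t-I)u_\diamond+N_t(q_\diamond^\pi). \tag{14}$$

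**Optimism.** Theorem 3 with $\epsilon=1/T$ supplies a candidate with $J_\diamond=J_\diamond^*$ and $\|e_\diamond\|_\infty\le(1+H_\diamond)/T$. By (13) and (14), it satisfies (4). Thus every solution computed by the algorithm has $J_r\ge J_r^*$ and $J_g\ge b$.

**Residuals.** Consider the solution computed at time $s$. By (1), $\|u_\diamond\|\le\sqrt d(1+2R_\diamond)\le\beta_\diamond$. Together with (4) and (14), this gives $\|u_\diamond\|_{\Lambda_s}\le3\beta_\diamond$. While this solution is in use, (F3) gives
$$|e_\diamond(z_t)|\le3\sqrt2\,\beta_\diamond\|\phi_t\|_{\Lambda_t^{-1}}.$$
By (F2) and Cauchy–Schwarz, these terms sum to $\mathcal O(\beta_\diamond\sqrt{dT\iota})$ over the whole run.

**Regret and violation.** With $v=q_\diamond^\pi$ for the solution in use at time $t$,
$$J_\diamond-\diamond(z_t)=-e_\diamond(z_t)+\big[Pv(z_t)-v(x_{t+1})\big]+\big[v(x_t)-q_\diamond(z_t)\big]+\big[v(x_{t+1})-v(x_t)\big].$$
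The first two brackets are martingale differences bounded by $2R_\diamond$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, all their partial sums are $\mathcal O(R_\diamond\sqrt{T\iota})$ for both $r$ and $g$. The last bracket telescopes to at most $2R_\diamond$ per policy.

Hence every partial sum of $J_\diamond-\diamond(z_t)$ is at most $\mathcal O(R_\diamond d^{3/2}\sqrt T\,\iota)$. Substituting $R_\diamond=1500d(1+H_\diamond)$ and using $J_r\ge J_r^*$ and $J_g\ge b$ proves Theorem 4. ∎
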